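# One-Hop XOR Coding with Side-Information Buffers: Throughput Is EXP-Complete to Compute and PSPACE-Complete to Approximate

Claude

*Autonomous unpublished manuscript*

***Abstract*—In one-hop XOR coding, a relay may combine packets only if each next hop has stored all the packets except its own. We ask how hard throughput optimization is when this condition is enforced exactly. We consider lossless directed hypergraphs with capacities given in unary, buffers that are never purged, and no fixed bound on the number of packets in an XOR. Deciding whether all sessions can obtain a given common rate is EXP-complete, so it has no polynomial-time algorithm. Approximating the largest common rate within any fixed factor greater than one is PSPACE-complete. Both lower bounds hold in acyclic, unit-capacity networks without interference, and the first needs only five relays shared between sessions. The decision problem is in NP if XORs have bounded size or if buffers remember only a packet's last hop.**

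## I. Introduction

Network coding [2] lets a relay serve several sessions with one transmission. A practical form of it is the one-hop XOR coding of COPE [3], in which receivers decode at once from packets they have sent or overheard. Work on optimizing such codes treats the stored packets in two ways. Some formulations infer them from the hop on which a packet arrived [4]. Others exploit overhearing further back along the route [6]. Shao and Li [1], building on the session decomposition of [5], give each node a side-information buffer and maximize utility over a fixed list of session sets that may be coded together. Their program has no variables for the contents of the buffers.

Shao and Li name two sources of NP-hardness: the number of independent sets and the number of codes. Choosing a shortest binary code is NP-hard even for a single hop [7]. For unrestricted codes, solvability is undecidable [8]. For one-hop XOR coding we know of no lower bound beyond NP-hardness.

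This leaves the buffers themselves. What does it cost to optimize over what the nodes have overheard? We show that the buffers are a third source of difficulty, which remains when there is no interference to schedule around. Our contributions, for the model of Section II-A, are the following.

- Deciding whether a common rate is achievable is EXP-complete (Theorem 1). The lower bound extends to utility maximization with strictly increasing utilities.
- Approximating the largest common rate within any constant factor is PSPACE-hard, and polynomial space suffices for any constant accuracy (Theorem 2).
- Long memory and large XORs are both needed. Without either one, the decision problem is in NP (Proposition 2).

Several ideas come from elsewhere. Succinct descriptions are known to raise complexity exponentially [9], and matching marginals is known to be as hard as linear programming [10]. We use the no-signaling games of [11], [13]. Our upper bound follows the approach of [12], which solves an exponentially large program approximately in polynomial space. Our amplification adapts lexicographic products, used for index coding in [14], to a variant of graph entropy [15]. Proofs are in the Appendix.

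## II. Throughput of Multi-session Networks with Side-Information Buffers

### A. Problem Setting and Formulation

A network has $n$ nodes and a set $\mathcal L$ of lossless hyperlinks. Hyperlink $l=(i,J)$ broadcasts from node $i$ to the set $J$. Its capacity $\lambda_l$ is a positive integer, given in unary. The hyperlinks active at any moment must form an independent set $h$ of a conflict graph.

Each session $s\in S$ has a source $a_s$ and a destination $t_s\neq a_s$ reachable from it. A list $\mathcal M$ of subsets of $S$ says which sessions may be coded together. Packets move by the rules of [1, Sec. II-D], with decodability enforced:

1. A packet is queued at one node at a time, until it reaches its destination.
2. A transmission on $l=(i,J)$ takes time $1/\lambda_l$. It carries the XOR of packets queued at $i$, one from each session of a set $m$. The set $m$ is a singleton or a nonempty subset of a member of $\mathcal M$.
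3. The packet of session $s\in m$ moves to a chosen next hop $j_s\in J$, whose buffer must contain all the other packets in the XOR.
4. A buffer keeps every packet that its node has held or has overheard uncoded.

Let $\Lambda$ be the closure of the set of delivery-rate vectors of finite schedules. The largest common rate is
$$\theta^*=\max\{\theta:(\theta,\dots,\theta)\in\Lambda\}.$$

We call a network *plain* if it is acyclic, each node has at most one hyperlink, all capacities are one, there are no conflicts, and $\mathcal M=\{S\}$. In a plain network $\theta^*\le1$.

### B. Trajectory Formulation

A *pattern* $\pi=(l,m,(j_s)_{s\in m})$ describes a transmission without naming its packets. Once the pattern is fixed, decodability can be checked one packet at a time.

The state of a packet of session $s$ is $(i,K)$, where $i$ is its holder and $K$ is the set of nodes that know it. It starts at $(a_s,\{a_s\})$. A pattern on $(i,J)$ is *permitted* if $s\in m$ and $j_{s'}\in K$ for every $s'\in m\setminus\{s\}$. The new state is $(j_s,K\cup J)$ if $|m|=1$, and $(j_s,K\cup\{j_s\})$ otherwise.

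A *trajectory* is a sequence of permitted patterns that takes the packet to $t_s$ and repeats no state. It has at most $n^2$ steps. Let $\Gamma_s$ be the set of trajectories of $s$, and let $N_{\gamma\pi}$ count the uses of $\pi$ in $\gamma$.

**Proposition 1.** *A rate vector $x$ is in $\Lambda$ if and only if some $f,z,p\ge0$ satisfy, for all $s$, $\pi$ and $l$,*
$$\sum_{\gamma\in\Gamma_s}f_\gamma=x_s,\qquad \sum_{\gamma\in\Gamma_s}N_{\gamma\pi}f_\gamma\le z_\pi,\qquad \sum_{\pi\text{ on }l}z_\pi\le\lambda_l\sum_{h\ni l}p_h,\qquad\sum_hp_h=1.\tag{1}$$

Let $\mu=(\mu_s)$ consist of a probability distribution on each $\Gamma_s$, and put $u_{s\pi}=\sum_{\gamma\in\Gamma_s}N_{\gamma\pi}\mu_s(\gamma)$. Let $Y=\{y\ge0:\sum_{l\in h}y_l\le1\ \forall h\}$. Linear programming duality in $p$ gives
$$\frac1{\theta^*}=\min_\mu F(\mu),\qquad F(\mu)=\max_{y\in Y}\sum_l\frac{y_l}{\lambda_l}\sum_{\pi\text{ on }l}\max_su_{s\pi}.\tag{2}$$
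In a plain network, $F(\mu)$ is the largest *load* $\sum_{\pi\text{ on }l}\max_s u_{s\pi}$ of a hyperlink.

### C. Design of Hard Networks

By choosing its route, a packet writes a bit string into the buffers of the nodes that overhear it. An XOR can then test several such strings. We first describe this mechanism abstractly.

A *relay system* consists of:

- a simple bipartite graph, whose vertices are *relays* of stages 1 and 2 and whose edges are sessions, with $X_b(s)$ the stage-$b$ relay of $s$;
- a string length $\ell\ge1$ and a distribution $P$ of full support on the sessions;
- a nonempty set of *exits* for each session at each of its two relays. An exit may make, on each other session at that relay, at most one *demand* of the form "bit $k$ of your string is $\beta$".

A *labelling* is a finitely supported random tuple $(\Sigma,W,O_1,O_2,C_1,C_2)$. Here $\Sigma\sim P$ is a session, $W\in\{0,1\}^\ell$, $O_b$ is a stage-$b$ exit of $\Sigma$, and the label $C_b$ determines $X_b(\Sigma)$. We require *compatibility*: if two possible outcomes have the same $C_b$ and different sessions, the string of each meets any demand made on it by the other's exit $O_b$. The *cost* of a labelling, in nats, is
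$$\sum_{b=1}^2 I\big(\Sigma;C_b\mid X_b(\Sigma)\big).$$
Let $\kappa$ be the infimum of the cost. The system is *perfect* if some labelling has cost zero.

**Lemma 1.** *A relay system can be converted in polynomial time into a plain network with $\theta^*\le e^{-\kappa/2}$, and with $\theta^*=1$ if the system is perfect. Only relays with two or more incident sessions lie on source–destination paths of more than one session.*

**Lemma 2.** *For each fixed $t$, a relay system can be converted in polynomial time into one whose infimal cost is at least $t\kappa$, and which is perfect if the original is.*

Relay systems can express a marginal-matching problem. Let $R_1,\dots,R_q$ be nonempty sets of pairs of strings of a common length, each given by a Boolean circuit. For a distribution $\psi_i$ on $R_i$, write $\psi_{i,1},\psi_{i,2}$ for its marginals. With $\|\cdot\|$ denoting total variation distance, define
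$$\Delta=\min_{\psi_1,\dots,\psi_q}\ \max_{i,b}\|\psi_{i,b}-\psi_{1,b}\|.$$

**Lemma 3.** *For $q\ge2$, the circuits can be converted in polynomial time into a relay system with $\kappa\ge c_0\Delta^2/q^2$, where $c_0>0$ is an absolute constant. The system is perfect if $\Delta=0$. Only $q+2$ relays have more than one incident session.*

**Lemma 4.** *(a) For $q=3$, deciding whether $\Delta=0$ is EXP-hard. (b) For $q=25$, distinguishing $\Delta=0$ from $\Delta\ge1/672$ is PSPACE-hard.*

### D. Complexity Properties

**Theorem 1.** *Given a network and a rational $\theta$, deciding whether $\theta^*\ge\theta$ is EXP-complete. It is EXP-hard already for $\theta=1$ and plain networks in which only five nodes lie on source–destination paths of more than one session.*

In a plain network every $x_s$ is at most one. For strictly increasing utilities, $\max_{x\in\Lambda}\sum_sU_s(x_s)$ therefore equals $\sum_sU_s(1)$ exactly when $\theta^*=1$. So utility maximization is EXP-hard as well. Since $\mathrm P\ne\mathrm{EXP}$, no linear program constructible in polynomial time describes $\Lambda$ for all plain networks.

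**Theorem 2.** *(a) For every constant $c>1$, distinguishing $\theta^*=1$ from $\theta^*\le1/c$ is PSPACE-hard on plain networks. (b) On all networks, $\theta^*$ can be computed within a factor $1+\varepsilon$ in space polynomial in the input size and $1/\varepsilon$.*

**Proposition 2.** *Deciding whether $\theta^*\ge\theta$ is in NP under either of these restrictions:*

*(a) the members of $\mathcal M$ have size bounded by a constant;*

*(b) a packet serves as side information only at the sender, the next hop and, if it was uncoded, the overhearers of its most recent transmission.*

## III. Numerical Example

The smallest version of the construction has three sessions in a plain network. Session 1 passes through one of two nodes $v_0,v_1$, then through relay $A$, and later through relay $B$. Session 2 crosses it at $A$, and session 3 crosses it at $B$. The next hops of session 1 overhear the sources of the crossing sessions. The next hop of session 2 overhears only $v_0$, and that of session 3 overhears only $v_1$.

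Each relay has a real coding opportunity, but no packet of session 1 can use both. If a fraction $\alpha$ of these packets visits $v_0$, the least loads of $A$ and $B$ are $2-\alpha$ and $1+\alpha$. The best choice is $\alpha=1/2$.

**Table I. Largest common rate in the example**

| Routing | Decodable XOR coding | Program MP of [1], with both pairs in $\mathcal M$ |
|---|---|---|
| $1/2$ | $2/3$ | $1$ |

The program MP also admits common rate one on all our hard networks. This does not conflict with the convergence theorems of [1], which concern MP itself.

## IV. Conclusions

With buffers that are never purged and XORs of unbounded size, the largest common rate of one-hop XOR coding is EXP-complete to determine and PSPACE-complete to approximate within a constant factor. Our networks are directed and are not constrained by geometry. We do not know whether the same bounds hold for unit-disk networks, or whether approximation within a polynomial factor is PSPACE-hard.

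## Appendix

### A. Proof of Proposition 1

In a finite schedule, each delivered packet follows a sequence of permitted patterns. Delete the steps between repeated states to get a trajectory. Let $f_\gamma$ and $z_\pi$ count packets and transmissions per unit time. Let $p_h$ be the fraction of time during which the active set is $h$. Then (1) holds. The set of $x$ described by (1) is a polytope, so it contains the closure $\Lambda$.

Conversely, it suffices to realize rational solutions. Choose a frame length $T$ that makes all $Tf_\gamma$, $Tz_\pi$ and $T\lambda_lp_h$ integers. In each frame, inject $Tf_\gamma$ packets on trajectory $\gamma$, and advance every packet in the network by one step.

At most $Tz_\pi$ packets of each session wait for pattern $\pi$. They fit into $Tz_\pi$ transmissions, each using $\pi$ or its restriction to fewer sessions. A restriction can only increase overhearing, so the actual buffers contain the nominal ones and all transmissions are decodable. Activating each $h$ for time $Tp_h$ provides enough capacity. Every packet arrives within $n^2$ frames, so the rates tend to $x$. ∎

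### B. Proof of Lemma 1

Create a node for each relay and each exit. For each session $s$, add $a_s$, $t_s$ and *bit nodes* $v_{s,k,\beta}$ for $k\le\ell$ and $\beta\in\{0,1\}$. The hyperlinks are as follows.

- The source $a_s$ reaches $v_{s,1,0}$ and $v_{s,1,1}$. It also reaches every exit of another session at $X_1(s)$ or $X_2(s)$ that makes no demand on $s$.
- The node $v_{s,k,\beta}$ reaches $v_{s,k+1,0}$ and $v_{s,k+1,1}$, or $X_1(s)$ if $k=\ell$. It also reaches every exit demanding that bit $k$ of $s$ be $\beta$.
- A relay reaches all exits at that relay.
- A stage-1 exit of $s$ reaches $X_2(s)$, and a stage-2 exit of $s$ reaches $t_s$.

With unit capacities, no conflicts and $\mathcal M=\{S\}$, this network is plain.

*Routes.* Suppose a packet of $s$ moves to an exit of another session $s'$. At stage 2, that exit leads only to $t_{s'}$. At stage 1, we have $X_1(s')=X_1(s)$, so $X_2(s')\neq X_2(s)$ because the graph is simple. In neither case can the packet reach $t_s$. Hence every route of $s$ visits one bit node for each $k$, then $X_1(s)$, an exit of $s$, $X_2(s)$, and a second exit of $s$. This proves the last claim of the lemma.

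*Perfect systems.* Take a labelling of cost zero. The law of $C_b$ given $\Sigma=s$ then depends only on $X_b(s)$.

Define $\mu_s$ by drawing an outcome given $\Sigma=s$. The packet visits the bit nodes spelling $W$ and the exits $O_1,O_2$, and is sent uncoded outside the relays. At $X_b(s)$ it uses a pattern containing all sessions at that relay. The next hop of each other session $s'$ is drawn independently from the law of $O_b$ given $\Sigma=s'$ and the same label.

By compatibility, these next hops have overheard the packet, so the pattern is permitted. The law of the pattern is the same for all sessions at the relay, so the relay has load one. Every other node has load at most one. Thus $\theta^*=1$.

*Upper bound.* Let $\mu$ be optimal in (2). Draw $\Sigma\sim P$ and a trajectory from $\mu_\Sigma$. Let $W,O_1,O_2$ be its bits and exits, and let $C_b$ be its pattern at $X_b(\Sigma)$.

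An exit demanding that bit $k$ of $s$ be $\beta$ can know a packet of $s$, before its relay sends that packet, only from $v_{s,k,\beta}$. Since the patterns are permitted, we have a compatible labelling.

Put $z_\pi=\max_su_{s\pi}$, and let $Z_X\le1/\theta^*$ be the sum of $z_\pi$ over the patterns at relay $X$. We have $\Pr[C_b=\pi\mid\Sigma=s]\le z_\pi$. So the conditional law of $C_b$ has relative entropy at most $\ln Z_X$ from the distribution $(z_\pi/Z_X)$. Mutual information is the least average relative entropy from a common distribution. Hence $I(\Sigma;C_b\mid X_b(\Sigma))\le\ln(1/\theta^*)$ for $b=1,2$, and $\kappa\le2\ln(1/\theta^*)$. ∎

### C. Proof of Lemma 2

The new sessions, stage-$b$ relays and exits are $t$-tuples of the old ones, with incidence defined coordinatewise. The graph is still simple. The distribution is $P^{\otimes t}$, and a string has $t$ blocks of length $\ell$.

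Let $s\ne s'$ share a relay, and let $i$ be the first coordinate in which they differ. The demand of an exit $(o^1,\dots,o^t)$ of $s$ on $s'$ is the demand of $o^i$ on $s'_i$, applied to block $i$.

A tuple of $t$ independent zero-cost labellings is compatible and has cost zero. Now take any labelling of the new system. Since $C_b$ determines the relay and the coordinates of $\Sigma$ are independent,
$$I(\Sigma;C_b\mid X_b(\Sigma))=\sum_{i=1}^t\Big[H(\Sigma_i\mid X_b(\Sigma_i))-H(\Sigma_i\mid C_b,\Sigma_{<i})\Big].$$
Condition on a value of $\Sigma_{<i}$. Outcomes with different $\Sigma_i$ then first differ in coordinate $i$. So the $i$th coordinates of the session, string and exits, together with $C_1,C_2$, form a labelling of the old system. The $i$th bracket, summed over $b$, is the average cost of these labellings and is at least $\kappa$. ∎

### D. Proof of Lemma 3

We use two published tools.

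- There are polynomial-time constructible binary linear codes of constant rate and constant relative distance $d>0$ [18].
- For each $\delta>0$ there are $\rho\in(0,1]$ and a polynomial-time map from circuits to 3-CNF formulas, with auxiliary variables, that has two properties [17]. Every accepted input extends to a satisfying assignment. Any assignment violating less than a fraction $\rho$ of the clauses has its input part within relative distance $\delta$ of an accepted input.

Let $E$ be such a code, of length $D$. Apply the second tool, with $\delta=d/8$, to a circuit accepting $\{(E(w_1),E(w_2)):(w_1,w_2)\in R_i\}$. This gives a formula $\Phi_i(\xi_1,\xi_2,\zeta)$.

*Construction.* There are stage-1 relays $A_1,\dots,A_q$, stage-2 relays $B_1,B_2$, and three kinds of sessions.

- The *carrier* $(i,b)$ joins $A_i$ to $B_b$. Its string is read as $(\xi_1,\zeta)$ if $b=1$ and as $\xi_2$ if $b=2$, padded to a common length.
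- Each clause of $\Phi_i$ has a *probe* joining $A_i$ to a private relay. At $A_i$ it has one exit for each literal, which demands that literal of the carrier holding the variable.
- Each $(i,b,k)$ with $i\ge2$ and $k\le D$ has a *probe* joining a private relay to $B_b$. At $B_b$ it has an exit for each $\beta\in\{0,1\}$, which demands that bit $k$ of both $(1,b)$ and $(i,b)$ be $\beta$.

In all other cases a session has a single exit with no demands. Each probe thus tests a clause or an equality of two bits.

Divide the sessions into at most $5q$ groups: one for each carrier, one for the clause probes of each $i$, and one for the equality probes of each $(i,b)$. The distribution $P$ picks a uniform group and then a uniform member.

*The case $\Delta=0$.* Choose $\psi_1,\dots,\psi_q$ with common marginals. A label at $A_i$ is a pair drawn from $\psi_i$, and a label at $B_b$ is a string drawn from $\psi_{1,b}$. Private relays have constant labels, and every label also names its relay.

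Carrier $(i,b)$ draws $(w_1,w_2)\sim\psi_i$ and takes the labels $(w_1,w_2)$ and $w_b$. Its string is its part of a fixed satisfying assignment extending $(E(w_1),E(w_2))$. A probe draws a label from the law at its shared relay and takes an exit whose demands hold for that label. This labelling is compatible and has cost zero.

*The lower bound.* Take a labelling of cost $\varepsilon$. Let $\tau_b(s)$ be the distance between the law of $C_b$ given $\Sigma=s$ and its law given only the relay $X_b(s)$. Pinsker's and Jensen's inequalities give $\mathbb E\,\tau_b(\Sigma)\le\sqrt{\varepsilon/2}$. So the average of $\tau_b$ over any group is at most
$$\tau=5q\sqrt{\varepsilon/2}.$$

Run the following experiment at each shared relay. Draw a label from its law given the relay. For each carrier there, draw a string from its law given that carrier and label. Use an arbitrary string if the two never occur together. Then:

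- each drawn string has law within $\tau$ of the carrier's own string law;
- a session $s$ never occurs with the drawn label with probability at most $\tau_b(s)$;
- if a probe and the one or two carriers it tests all occur with the label, the drawn strings pass its test, by compatibility.

Hence the expected fraction of failed tests in each probe group is at most $3\tau$.

Call a word *near* if it is within Hamming distance $dD/4$ of a codeword. Decode near words to the corresponding message and other words to a fixed string. Let $\nu_{i,b}$ be the law of the decoded $\xi_b$ under the string law of carrier $(i,b)$.

Consider the experiment at $A_i$. By Markov's inequality, except with probability $3\tau/\rho$, both words are near and decode to a pair in $R_i$. Replace the exceptional outcomes by a fixed pair in $R_i$. This gives a law $\psi_i$ on $R_i$ with
$$\|\psi_{i,b}-\nu_{i,b}\|\le\tau+3\tau/\rho\le4\tau/\rho.$$
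Likewise, under a carrier's own law, its word fails to be near with probability at most $4\tau/\rho$.

Now consider the experiment at $B_b$ and the words of $(1,b)$ and $(i,b)$. Each fails to be near with probability at most $5\tau/\rho$. If both are near and decode differently, they differ in at least $dD/2$ positions, which has probability at most $6\tau/d$. Therefore
$$\|\nu_{i,b}-\nu_{1,b}\|\le2\tau+10\tau/\rho+6\tau/d.$$
The triangle inequality gives $\Delta\le26\tau/(\rho d)$, that is, $\varepsilon\ge2\big(\rho d\Delta/(130q)\big)^2$. ∎

### E. Proof of Lemma 4

*Part (a).* Every language in EXP is accepted by an alternating polynomial-space machine [19]. We may assume that configurations have fixed length and contain a counter that increases at every move. We may also assume that the machine halts when the counter is full, has an accepting state, and gives each non-halting configuration two successors. Let $c_0$ be the initial configuration.

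Let $\mathcal T$ be the set of triples $(c,c',c'')$ of the following kinds:

- $c$ is existential, and $c'=c''$ is one of its successors;
- $c$ is universal, and $c',c''$ are its two successors in either order;
- $c$ is accepting, and $c'=c''=c_0$.

Let $R_1=\{(w,w):w\in\mathcal T\}$. Let $R_2$ pair each triple with the triple obtained by swapping its last two entries. Let $R_3$ consist of the pairs $(w,w')$ in which the first entry of $w'$ equals the second entry of $w$. Then $\Delta=0$ if and only if some law on $\mathcal T$ is invariant under the swap and gives $c$ and $c'$ the same distribution.

Call a configuration *winning* if the machine accepts from it. Suppose $c_0$ is winning. To each winning $c$ assign a triple of winning configurations, using a uniformly random order when $c$ is universal. The step $c\to c'$ is a finite Markov chain. Drawing $c$ from a stationary distribution gives the required law.

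Conversely, take such a law, and let $V$ be the common support of $c$, $c'$ and $c''$. Every $c\in V$ starts a triple whose other entries are in $V$. Downward induction on the counter shows that all of $V$ is winning. A member of $V$ with the largest counter must be accepting, so $c_0\in V$.

*Part (b).* Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/4$ [20], [11, Thm. 7]. By padding, assume it has $N$ rounds, where $N$ is a power of four, with two verifier bits and one prover bit per round. Let the verifier also accept when all its coins are zero. Then some transcript is accepted, and the error is at most $1/2$.

Form the two-prover game of [11]. One prover receives all the verifier's messages. The other receives the first $j$ of them, with $j$ uniform in $\{1,\dots,N\}$. They win if the first prover's answers form an accepting transcript and the second prover's answers agree with it.

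A strategy is *no-signaling* if the law of each prover's answer depends only on that prover's question. On inputs outside the language, such strategies win with probability at most $1-1/(6N)$ [11, Lemma 6]. Repeating a game of no-signaling value $v$ in parallel $r$ times gives value at most $(1-c_1(1-v)^{c_2})^r$, for absolute constants $c_1,c_2>0$ [13]. Polynomially many repetitions therefore give value at most $1/2$. On inputs in the language, a deterministic strategy always wins.

Let $\omega$ be the uniform coin string of the repeated game, including the indices $j$. Let $Q_1(\omega),Q_2(\omega)$ be the questions, and $\alpha_1,\alpha_2$ the answers, padded to fixed length. Add an empty question $Q_0$ with an empty answer $\alpha_0$. Each $Q_b$ reveals some positions of $\omega$ and hides an even number of others, and the question determines which. The pair $(Q_1,Q_2)$ determines $\omega$.

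For every $M$, the Margulis–Gabber–Galil graph on $\mathbb Z_M^2$ is given by eight explicit affine permutations $\sigma_1,\dots,\sigma_8$, closed under inversion. Its second eigenvalue is at most $5\sqrt2$ [21, Thm. 8.2], so its edge expansion is at least $(8-5\sqrt2)/2>1/3$. Hence every $g:\mathbb Z_M^2\to[0,\infty)$ with mean $\bar g$ satisfies
$$\sum_x|g(x)-\bar g|\le3\sum_{e=1}^8\sum_x|g(x)-g(\sigma_ex)|.\tag{3}$$
For indicator functions this follows from edge expansion. The general case follows by integrating over level sets.

Identify the bits hidden by $Q_b$ with some $\mathbb Z_M^2$, and let $\sigma_{b,e}$ apply $\sigma_e$ to those bits of $\omega$. On triples $w=(\omega,\alpha_1,\alpha_2)$, define 25 relations:
$$R_1=\{(w,w):w\text{ wins}\},\qquad R_{b,e}=\{(w,w'):\omega'=\sigma_{b,e}\omega,\ \alpha'_b=\alpha_b\}\quad(0\le b\le2,\ 1\le e\le8).$$

Suppose a deterministic strategy always wins, and let $w(\omega)$ be its triple. For uniform $\omega$, the pairs $(w(\omega),w(\omega))$ and $(w(\omega),w(\sigma_{b,e}\omega))$ show that $\Delta=0$.

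In general, take distributions attaining $\Delta$, and let $\nu=\psi_{1,1}=\psi_{1,2}$. This law is supported on winning triples. The relation $R_{b,e}$ shows that applying $\sigma_{b,e}$ moves the law of $(\omega,\alpha_b)$ under $\nu$ by at most $2\Delta$. Apply (3) for each fixed question and answer, and sum. It follows that resampling the hidden bits uniformly moves this law by at most $\eta=48\Delta$.

For $b=0$, this says that $\omega$ is within $\eta$ of uniform. For $b=1,2$, let $G_b(\cdot\mid Q_b)$ be the conditional law of $\alpha_b$ given $Q_b$ under $\nu$. Then $(\omega,\alpha_b)$ is within $2\eta$ of the law in which $\omega$ is uniform and $\alpha_b\sim G_b(\cdot\mid Q_b(\omega))$.

Make $\omega$ exactly uniform, keeping the conditional law of the answers and choosing it arbitrarily where it is undefined. This changes $\nu$ by at most $\eta$. Given $\omega$, use an optimal coupling to give each $\alpha_b$ exactly the law $G_b(\cdot\mid Q_b(\omega))$. Each answer changes with probability at most $3\eta$.

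Since the questions determine $\omega$, the result is a no-signaling strategy; on question pairs that never occur, use independent answers. It wins with probability at least $1-7\eta$. On inputs outside the language, therefore, $7\eta\ge1/2$ and $\Delta\ge1/672$. ∎

### F. Proofs of the Theorems and of Proposition 2

*Theorem 1.* Patterns and trajectories have descriptions of polynomial length. So (1) is a linear program of exponential size and can be solved in exponential time.

For hardness, apply Lemmas 3 and 1 to the instance of Lemma 4(a). If $\Delta=0$, then $\theta^*=1$. If $\Delta>0$, then $\kappa>0$ and $\theta^*<1$. There are $q+2=5$ shared relays. ∎

*Theorem 2(a).* Lemmas 4(b) and 3 give a relay system that is either perfect or has $\kappa\ge\kappa_0$, for an absolute constant $\kappa_0>0$. Apply Lemma 2 with $t=\lceil2\ln c/\kappa_0\rceil$, and then Lemma 1. ∎

*Theorem 2(b).* We minimize $F$ by multiplicative weights. Assume $\varepsilon\le1$ is rational and put $\eta=\varepsilon/2$. In round $r$, let
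$$\mu^r_s(\gamma)\ \propto\ \prod_{r'<r}\big(1-\eta\,g^{r'}(\gamma)/n^2\big),$$
with costs $g^r$ defined as follows. Let $y^r$ be the first vertex of $Y$ attaining $F(\mu^r)$. For each $\pi$, let $s^r(\pi)$ be the first session maximizing $u_{s\pi}$ under $\mu^r$. Writing $l(\pi)$ for the hyperlink of $\pi$, put
$$g^r(\gamma)=\sum_{\pi:\,s^r(\pi)=s}N_{\gamma\pi}\,y^r_{l(\pi)}/\lambda_{l(\pi)}\in[0,n^2]\qquad(\gamma\in\Gamma_s).$$
Then $\langle g^r,\mu\rangle\le F(\mu)$ for every $\mu$, with equality at $\mu^r$.

For costs in $[0,1]$ and $\eta\le1/2$, the total expected cost of this update is at most $1+\eta$ times that of any fixed choice, plus $\eta^{-1}$ times the logarithm of the number of choices [16, Thm. 2.1]. Let $L_0$ be a polynomial bound on every $\ln|\Gamma_s|$. Summing over sessions gives
$$\sum_{r\le T}F(\mu^r)\le(1+\eta)T/\theta^*+|S|n^2L_0/\eta.$$
Every packet uses some hyperlink, so $1/\theta^*\ge1/(|\mathcal L|\max_l\lambda_l)$. Capacities are unary, so some $T$ polynomial in the input size and $1/\varepsilon$ gives
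$$1/\theta^*\le\min_{r\le T}F(\mu^r)\le(1+\varepsilon)/\theta^*.$$

It remains to bound the space. The vertices of $Y$ have polynomial bit length, independently of $r$. They can be enumerated by trying all sets of $|\mathcal L|$ constraints. So the unnormalized weights in each round share a denominator of polynomial bit length, and all the sums above have polynomial bit length. Compute each quantity exactly when it is needed, by enumerating trajectories and patterns and recursing on earlier rounds. The recursion has depth $O(T)$ and uses polynomial space at each level. ∎

*Proposition 2.* Under (a) there are polynomially many patterns, so (1) has polynomially many constraints besides nonnegativity. A basic feasible solution has polynomial support and bit length, and serves as a certificate.

Under (b) a packet has polynomially many possible states. Introduce a variable for each pattern together with states of its packets in which it is permitted. Impose flow conservation at each state of each session, and the capacity constraints of (1).

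Every schedule yields a solution once its undelivered packets are deleted, since deleting them can only increase overhearing. Conversely, a solution decomposes into paths and cycles of states. Drop the cycles and realize the paths as in Appendix A. There are again polynomially many constraints, so a basic feasible solution is a certificate. ∎
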